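\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator{\nc}{NC}
\DeclareMathOperator{\nl}{NL}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\p}{\mathfrak{p}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the Number of Equivalence Classes of Almost All Polar Bit Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of distinct transition probabilities, or equivalence classes, of the $i$th bit channel of a length-$N$ polar code on a symmetric binary-input channel with finite output alphabet $\Y$. Wang and Li evaluated this number when $N-i$ is a power of two and left general $i$ open. We determine the order of its logarithm for almost all $i$. If the channel has a likelihood ratio other than $0$, $1$ and $\infty$, the number lies between $2^{\epsilon N}$ and $|\Y|^N$, except for a fraction of indices that tends to zero with $\epsilon$, uniformly in $N$. For such a channel and $i=\lceil\theta N\rceil$, it is $2^{\Theta(N)}$ for all $\theta\in(0,1)$ outside a set of Hausdorff dimension zero. For the remaining channels it is polynomially bounded. We also extend the upper bound of Wang and Li to every $i$, and their exact formula for the binary symmetric channel to generic channels of any alphabet size.
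\end{abstract}

\section{Introduction}
Ar{\i}kan's polar codes \cite{arikan} turn $N=2^n$ uses of a symmetric binary-input discrete memoryless channel (B-DMC) $W$ into $N$ bit channels. The output alphabets of these channels are exponentially large, so code constructions such as \cite{talvardy} approximate them. Many outputs, however, share a transition probability. Let $\nc(N,i)$ be the number of distinct transition probabilities of bit channel $i$.

Ar{\i}kan's symmetry argument gives $\nc(N,i)\le 2^i$ for the binary symmetric channel (BSC). Wang and Li \cite{wangli} used further symmetries. For $i=N-a$, with $a$ a power of two, they obtained a binomial upper bound for every symmetric B-DMC, and the value $\binom{a+N/(2a)}{a}$ for the BSC. These numbers are subexponential in $N$. They left the case of an arbitrary bit channel open.

The closest later work is by Jiao, Cheng, Tang and Xu \cite{jiao1,jiao2}. They write bit channels as mixtures of BSCs, bound the number of components from above, and give compact forms for many bit channels of the BSC. Xu, Wiese and Boche \cite{xu} derive exact expansions of the Bhattacharyya parameters, in which terms merge when likelihood ratios coincide. We know of no earlier exponential lower bound on the number of values left after all coincidences are merged.

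In this paper, we show that the small counts in \cite{wangli} are exceptional. Suppose that $W$ has a likelihood ratio other than $0$, $1$ and $\infty$. We prove that, for every $N$ and $0<\epsilon<1$,
\begin{equation}\label{eq_intro}
2^{\epsilon N}\le \nc(N,i)\le|\Y|^N
\end{equation}
for all but $C_W\,\epsilon^{1/3000}N$ indices $i$. This covers every BSC with crossover probability outside $\{0,\frac12,1\}$. For generic channels, $\epsilon$ in the lower bound can be multiplied by the logarithm of the number of outputs that are not self-conjugate, and $C_W$ is an absolute constant. The lower bounds also hold for the number of distinct likelihood ratios, so they apply after any lossless merging of outputs. They come from an explicit condition on the binary digits of $i-1$. In particular, for rational $\theta\in(0,1)$, the number $\nc(N,\lceil\theta N\rceil)$ is polynomially bounded if $\theta$ is dyadic and exponential otherwise. We do not determine the constant in the exponent.

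The difficulty is that the number of values must nearly square at each polarization step, with summable relative losses in the exponent. Near-quadratic sum-product growth is false for arbitrary sets of reals \cite{bloom}, so we use the arithmetic of the particular sets that occur. The proof draws on several known ideas. Initial growth comes from an incidence bound, as in \cite{elekes}, iterated on min-entropy as in \cite{biw}. Numbers are then replaced by their prime valuations, as in \cite{bourgainchang}. Primes that occur too often are controlled by the double counting behind Gallagher's larger sieve \cite{gallagher}. The other primes are handled by an entropy inequality modeled on Gilmer's argument for union-closed families \cite{gilmer}.

We write $\log$ for the base-2 logarithm, $H$ for entropy, and $h$ for the binary entropy function. The number of multisets of size $k$ drawn from $m$ symbols is $\mu(m,k)=\binom{m+k-1}{k}$, with $\mu(0,0)=1$ and $\mu(0,k)=0$ for $k>0$. For $0\le k<N$, the word $\omega(k)$ is the $n$-digit binary expansion of $k$, most significant digit first. A \emph{run} is a maximal block of equal digits.

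Section \ref{sec_background} recalls the bit channels and their symmetry. Section \ref{sec_char} gives the upper bound for all $i$ and the exact formula for generic channels at $i=N-a$. Section \ref{sec_eval} proves the main results. Numerical values are given in Section \ref{sec_num}, and Section \ref{sec_con} concludes.

\section{Symmetry of the Bit Channels}\label{sec_background}
The channel $W$ comes with an involution $y\mapsto 1\cdot y$ of $\Y$ such that $W(y|1)=W(1\cdot y|0)$. As in \cite{wangli}, let $S_1$ be the number of fixed (self-conjugate) outputs and $S_2=|\Y|-S_1$.

We say that $W$ is of \emph{erasure type} if every likelihood ratio $W(y|1)/W(y|0)$ is $0$, $1$ or $\infty$. We call $W$ \emph{generic} if $S_2\ge2$ and the numbers $W(y|0)$, $y\in\Y$, satisfy no nonzero homogeneous polynomial equation over $\mathbb Q$. Almost every channel with given $S_1$ and $S_2\ge2$ is generic. A BSC is generic exactly when its crossover probability is transcendental.

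With $G_N$ the polar generator matrix, bit channel $i$ is
\begin{equation}\label{eq_bit}
W_N^{(i)}(y_1^N,u_1^{i-1}|u_i)=\sum_{u_{i+1}^N}\frac{W^N(y_1^N|u_1^NG_N)}{2^{N-1}}.
\end{equation}
By symmetry, every value of (\ref{eq_bit}) already occurs with $u_1^i=0$ \cite[Prop.~13]{arikan}. Thus $\nc(N,i)$, the number of these values, is the number of equivalence classes of received vectors studied in \cite{wangli}, and $\nc(N,i)\le|\Y|^N$. Let $\nl(N,i)$ be the number of distinct likelihood ratios of bit channel $i$. Each is a quotient of two transition probabilities, so
\begin{equation}\label{eq_nlnc}
\nl(N,i)\le\nc(N,i)^2.
\end{equation}

For $\omega=\omega(i-1)$, let $\Pp(\omega)$ be the set of pairs
\[
(f,g)=2^{N-1}\bigl(W_N^{(i)}(z|0),\,W_N^{(i)}(z|1)\bigr)
\]
over all outputs $z$. It is closed under swapping $f$ and $g$. Ar{\i}kan's recursion \cite[Prop.~3]{arikan} gives
\begin{align}
\Pp(\omega0)&=\{(ff'+gg',\,fg'+gf')\},\label{eq_minus}\\
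\Pp(\omega1)&=\{(ff',\,gg')\},\label{eq_plus}
\end{align}
where $(f,g)$ and $(f',g')$ range over $\Pp(\omega)$. In the coordinates $(f+g,f-g)$, operation (\ref{eq_minus}) is also coordinatewise multiplication. The number $\nc(N,i)$ counts the values of $f$ on $\Pp(\omega(i-1))$. For $i<N$, summing over $u_{i+1}$ shows that it also counts the values of $f+g$ on $\Pp(\omega(i))$.

Suppose that $W$ is of erasure type. Every nonzero term of (\ref{eq_bit}) equals $2^{1-N}\prod_j\max_xW(y_j|x)$. The vectors $u_{i+1}^N$ giving nonzero terms form an affine space or the empty set. Hence, for every $i$,
\begin{equation}
\nc(N,i)\le(N+2)(N+1)^{|\Y|}.
\end{equation}

\section{Characterization of the Transition Probabilities}\label{sec_char}
We first extend the multiset counting of \cite{wangli} to all indices. Grouping the transforms into runs is also used in \cite{jiao1}. Start from $(\nu,d)=(S_1,S_2/2)$ and read the runs of $\omega(k)$ from left to right. For a run of length $r$, put $L=2^r$ and replace $(\nu,d)$ by $(\nu',d')$. For a run of ones,
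\[
\nu'=\sum_{t=0}^{L/2}\mu(d,t)\mu(\nu,L-2t),\quad d'=\frac{\mu(\nu+2d,L)-\nu'}{2},
\]
and for a run of zeros,
\[
d'=\mu(d,L),\qquad \nu'=\mu(\nu+d,L)-d'.
\]
Denote the final pair by $(\nu_k,d_k)$.

\begin{theorem}\label{thm_upper}
For every symmetric B-DMC and $1\le i\le N$, we have $\nc(N,i)\le\nu_{i-1}+2d_{i-1}$. If $i<N$, then also $\nc(N,i)\le\nu_i+d_i$.
\end{theorem}
\begin{IEEEproof}
We show that the current set $\Pp$ can be listed, with repetitions allowed, as $\nu$ pairs with equal entries and $d$ further pairs together with their swaps. This holds at the start.

A run of ones multiplies a multiset of $L$ list entries. The swap acts on these $\mu(\nu+2d,L)$ multisets and fixes exactly $\nu'$ of them. The fixed ones give pairs with equal entries.

A run of zeros multiplies in the coordinates $(f+g,f-g)$, where a swap changes the sign of the second coordinate. The product is therefore determined up to a swap by a multiset of $L$ of the $\nu+d$ classes. Its entries are equal if one of the first $\nu$ classes is used.

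Counting the values of $f$ and of $f+g$ gives the two bounds.
\end{IEEEproof}

If $a<N$ is a power of two, then $\omega(N-a)$ consists of ones followed by zeros, and $\nu_{N-a}+d_{N-a}$ is the bound of \cite[Theorems 4 and 5]{wangli}. Even generic channels need not attain it. To state the exact value, put $L=N/a$ and $d=S_2/2$. Consider the classes $\pm\mathbf k$ of vectors $\mathbf k\in\mathbb Z^d$ with $\ell_1$-norm $|\mathbf k|\le L$. For a multiset $E$ of $a$ such classes, let $D_E$ be the sum of their norms and $o_E$ the number of odd norms.

\begin{theorem}\label{thm_exact}
If $W$ is generic and $a<N$ is a power of two, then $\nc(N,N-a)$ equals
\begin{equation}\label{eq_exact}
\sum_E\ \sum_{t=0}^{(N-D_E-o_E)/2}\mu(d,t)\,\mu(S_1,N-D_E-2t).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\alpha_l,\beta_l$ be the probabilities $W(y|0)$ of the $l$th conjugate pair, and $\gamma_l$ those of the self-conjugate outputs. The values of $f+g$ are the products $\prod_{j=1}^a(M_j+M_j^*)$. Here each $M_j$ is a monomial of degree $L$, and $*$ exchanges every $\alpha_l$ with $\beta_l$. Since $W$ is generic, we may count these products as polynomials.

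Removing the common factor gives
\[
M_j+M_j^*=B_j\bigl(\alpha^{\mathbf k_j^+}\beta^{\mathbf k_j^-}+\alpha^{\mathbf k_j^-}\beta^{\mathbf k_j^+}\bigr),
\]
where $\mathbf k_j^\pm$ are the positive and negative parts of a vector $\mathbf k_j$, and $B_j$ is a monomial in the $\alpha_l\beta_l$ and $\gamma_l$ of total degree $L-|\mathbf k_j|$. Substituting $\alpha_l=e^{u_l}$, $\beta_l=e^{-u_l}$, $\gamma_l=1$ turns the product into $\prod_j2\cosh\langle\mathbf k_j,\mathbf u\rangle$. Every positive even power of $z$ has a nonzero coefficient in the Taylor series of $\ln\cosh z$. So the product determines all power sums of the polynomials $\langle\mathbf k_j,\mathbf u\rangle^2$. By Newton's identities it determines $E=\{\pm\mathbf k_j\}$, and then $B=\prod_jB_j$ by division. Conversely, $E$ and $B$ determine the product.

Fix $E$. If $B$ has $t$ factors $\alpha_l\beta_l$, it has $N-D_E-2t$ factors $\gamma_l$. This number is at least $o_E$, since each $B_j$ of odd degree needs one. Every such $B$ occurs: give one factor $\gamma_l$ to each $B_j$ of odd degree, and distribute the rest in pieces of degree two. Counting these $B$ gives (\ref{eq_exact}).
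\end{IEEEproof}

For $S_1=0$ and $S_2=2$, formula (\ref{eq_exact}) reduces to $\binom{a+L/2}{a}$, the BSC formula of \cite{wangli}.

\section{Evaluation of the Number of Equivalence Classes}\label{sec_eval}
Throughout this section $W$ is not of erasure type. Put
\begin{equation}
\xi=\begin{cases}\log S_2&\text{if $W$ is generic,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}
Let $\omega(i-1)$ have $R$ runs, of lengths $r_1,\dots,r_R$. Put $t_m=r_1+\dots+r_m$, with $t_0=0$ and $t_m=n$ for $m>R$.

\subsection{Transformation of the Likelihood Ratios}
We choose a real number field $K$ and a set $\Lambda_0\subset K$.
\begin{itemize}
\item[(A)] If $W$ is not generic and has an algebraic likelihood ratio $x\notin\{0,1,\infty\}$, take $K=\mathbb Q(x)$ and $\Lambda_0=\{x,1/x\}$.
\item[(B)] Otherwise take $K=\mathbb Q$ and $\Lambda_0=\{2^{\pm1},\dots,(d+1)^{\pm1}\}$, where $d=S_2/2$ if $W$ is generic and $d=1$ if not.
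\end{itemize}
In both cases $\log|\Lambda_0|=\xi$. From now on $C$ denotes a positive constant that may change from line to line. It depends only on $x$ in case (A) and is absolute in case (B).

Starting from $\Lambda_0$ for the empty word, define
\begin{equation}\label{eq_lambda}
\Lambda(\omega1)=\{uv\},\qquad\Lambda(\omega0)=\Bigl\{\frac{u+v}{1+uv}\Bigr\},
\end{equation}
where $u,v\in\Lambda(\omega)$. These sets consist of positive numbers and are closed under inversion.

\begin{lemma}\label{lem_seed}
$\nl(N,i)\ge|\Lambda(\omega(i-1))|$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq_minus}) and (\ref{eq_plus}), the ratios $g/f$ follow (\ref{eq_lambda}). This settles case (A). In case (B), $W$ has algebraically independent likelihood ratios $x_1,\dots,x_d$. The ratios generated from the $x_l^{\pm1}$ are quotients of nonzero polynomials in the $x_l$ with nonnegative integer coefficients. The substitution $x_l\mapsto l+1$ is therefore a well-defined map from them onto $\Lambda(\omega(i-1))$.
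\end{IEEEproof}

The usual check-node transform $\kappa(u)=(1-u)/(1+u)$ is an involution that exchanges $(0,\infty)$ and $(-1,1)$. It satisfies
\begin{equation}\label{eq_kappa}
\kappa\Bigl(\frac{u+v}{1+uv}\Bigr)=\kappa(u)\kappa(v).
\end{equation}
Let $\Zs_1=\Lambda_0$ if the first run consists of ones, and $\Zs_1=\kappa(\Lambda_0)$ otherwise. Define
\begin{equation}\label{eq_zs}
\Zs_{m+1}=\{\kappa(z_1z_2\cdots z_{2^{r_m}}):z_l\in\Zs_m\}.
\end{equation}
By (\ref{eq_kappa}), $\Zs_m$ is the set $\Lambda$ at the start of run $m$ if that run consists of ones, and its image under $\kappa$ otherwise. In particular $|\Zs_{R+1}|=|\Lambda(\omega(i-1))|$. The sizes $|\Zs_m|$ never decrease. They strictly increase at each run of ones, because $k$ positive reals have at least $2k-1$ pairwise products.

By a \emph{prime} $\p$ we mean a nonzero prime ideal of the ring of integers of $K$. Its valuation is $v_\p$.

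\begin{lemma}\label{lem_height}
Let $m\le R$, and let $z,z'\in\Zs_m$ be distinct and nonzero.
\begin{itemize}
\item[(a)] At most $C2^{t_{m-1}}\xi/\log(2\xi)$ primes have $v_\p(z)\ne0$ or $v_\p(z-z')\ne0$.
\item[(b)] $|v_\p(z)|\le C2^{t_{m-1}}\xi$ for every prime $\p$.
\item[(c)] At most $2^{Ct_m}$ elements of $\Zs_m$ have the same valuations as $z$ at all primes.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\hgt$ be the absolute logarithmic Weil height, in base 2. We use the following standard facts \cite[Ch.~1]{bg}. The height is invariant under inversion and subadditive on products, and $\hgt(u\pm v)\le\hgt u+\hgt v+1$. Moreover, $\sum_\p|v_\p(u)|\le2[K:\mathbb Q]\hgt u$ for $u\in K^\times$.

As $\kappa(u)=2/(1+u)-1$, we have $\hgt\kappa(u)\le\hgt u+3$. By (\ref{eq_zs}), the quantity $3+\max_{z\in\Zs_m}\hgt z$ grows by a factor of at most $2^{r_m}$ in run $m$. So $z$, $z-z'$ and $z/z'$ have height at most $C2^{t_{m-1}}\xi$. This proves (b), and also (a) in case (A), where $\xi=1$. For (a) in case (B), use that a positive integer at most $2^T$, $T\ge1$, has $O(T/\log(2T))$ distinct prime factors.

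In (c), the quotient of two such elements is a unit. In case (B) the units are $\pm1$. In case (A), Dirichlet's unit theorem shows that at most $C(1+T)^{[K:\mathbb Q]}$ units have height at most $T$.
\end{IEEEproof}

We now define random variables $Z_m\in\Zs_m\setminus\{0\}$, whose entropies bound $\log|\Zs_m|$ from below. Let $\rho_*\le1/2$ be a small absolute constant, fixed in Lemma \ref{lem_atom}. Let $m_0\ge3$ be the first index of a run of ones with $|\Zs_{m_0}|\ge1/\rho_*$. It exists and is bounded by an absolute constant once $R$ is large. Fix an integer $s$ with $m_0<s\le R$, and put
\begin{equation}
L_m=\begin{cases}2&\text{if } m<s,\\ 2^{r_m}&\text{if } m\ge s.\end{cases}
\end{equation}
In run $m$ we use $L_m$ random factors and fill the other positions with a fixed element $c_m\in\Zs_m$.

For a run of ones with $m\ge m_0$, take $c_m=1$. This is allowed because $\Zs_{m-2}$ is closed under inversion, so $0\in\Zs_{m-1}$ and $1\in\Zs_m$. For the runs of zeros, choose a nonzero $\tau=c_{m_0+1}\in\Zs_{m_0+1}$ and put $c_{m+2}=c_m^{2^{r_m}}$. This lies in $\Zs_{m+2}$ because $\Zs_{m+1}$ contains both $\kappa(c_m^{2^{r_m}})$ and $1$. Every $c_m$ is thus a power of $\tau$. Let $\mathcal B$ be the set of primes with $v_\p(2)\ne0$ or $v_\p(\tau)\ne0$.

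Let $Z_{m_0}$ be uniform on $\Zs_{m_0}$. Given independent copies $Z_m^{(l)}$ of $Z_m$, put
\begin{equation}
U_m=c_m^{\,2^{r_m}-L_m}\prod_{l=1}^{L_m}Z_m^{(l)},
\end{equation}
and let $Z_{m+1}$ have the law of $\kappa(U_m)$ conditioned on $U_m\ne1$. The conditioning is vacuous in a run of zeros, where $|U_m|<1$. In a run of ones, the next proof shows that $\Pr(U_m=1)\le1/2$. None of the constants below depends on $s$.

\subsection{Bounds on Collision Probabilities}
Let $\rho_m=\max_z\Pr(Z_m=z)$. We use the following case of the Pach--Sharir theorem \cite{ps}. Suppose that any two of $J$ simple plane curves meet in at most two points, and that any two points lie on at most two of the curves. Then the curves have $O((IJ)^{2/3}+I+J)$ incidences with any $I$ points.

\begin{lemma}\label{lem_atom}
There is an absolute constant $m_1>m_0$ such that $\log(1/\rho_m)\ge\xi2^{m/8}$ for $m_1\le m\le R$.
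\end{lemma}
\begin{IEEEproof}
Let run $m$ consist of ones, and suppose that $\rho_m\le\rho_*$, as is true for $m=m_0$. Every value of $U_m$ has probability at most $\rho_m$, so $\rho_{m+1}\le2\rho_m$. Suppose that $m<R$. Fixing all but two random factors of $U_{m+1}$ and removing the conditioning gives
\[
\rho_{m+2}\le4\max_{0<|z|<1}\Pr\bigl(\kappa(U_m)\kappa(U_m')=z\bigr),
\]
where $U'_m$ is an independent copy of $U_m$. Now fix all but two random factors in each of $U_m$ and $U_m'$. Then $U_m=aX$ and $U_m'=bY$, where $a,b,X,Y$ are independent and positive and have no atom larger than $\rho_m$. By (\ref{eq_kappa}), the event is
\begin{equation}\label{eq_curve}
aX+bY=w(1+abXY),
\end{equation}
where $w=\kappa(z)$ is positive and different from $1$.

For fixed $(a,b)$, this is the graph of the nonconstant M\"obius map $Y=(w-aX)/(b(1-waX))$. Its zero determines $a$, and its value at $0$ determines $b$. So two different pairs $(a,b)$ give graphs with at most two common points. Equation (\ref{eq_curve}) is symmetric in $(a,b)$ and $(X,Y)$, so two points of the open positive quadrant lie on at most two graphs. Each graph has at most two arcs in that quadrant.

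Let $M=\lfloor1/\rho_m\rfloor$. Each of the four distributions is a convex combination of uniform distributions on $M$-element sets. For four such sets, the incidence bound gives $O(M^{8/3})$ solutions of (\ref{eq_curve}) among the $M^4$ choices. Hence $\rho_{m+2}=O(\rho_m^{4/3})$, with an absolute constant. We fix $\rho_*$ so small that this implies $\rho_{m+2}\le\rho_m^{5/4}$.

Since $\log(1/\rho_{m_0})\ge\xi\ge1$, induction gives
\[
\log(1/\rho_m)\ge\xi(5/4)^{(m-m_0-1)/2}-1.
\]
The lemma follows because $(5/4)^{1/2}>2^{1/8}$.
\end{IEEEproof}

For a prime $\p$ with residue field $\mathbb F$, let $\bar z\in\mathbb F\cup\{\infty\}$ be the reduction of $z\in K$, with $\bar z=\infty$ if $v_\p(z)<0$. Define
\[
q_m(\p)=\sum_u\Pr(\bar Z_m=u)^2,\quad \sigma_m(\p)=\Pr(v_\p(Z_m)\ne0).
\]
The next lemma shows that if collisions modulo $\p$ are rare at an early run, then $\p$ rarely appears in $Z_m$ at a later run.

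\begin{lemma}\label{lem_prime}
Let $\p\notin\mathcal B$, $j\ge m_0$ and $j+3\le m\le R$. Let $L'\ge L''$ be the two largest terms of $L_{j+1},\dots,L_{m-1}$. Then
\begin{equation}
\sigma_m(\p)\le5760\,mL'L''L_j^2\,q_j(\p).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We omit $\p$ from the notation. First,
\begin{equation}\label{eq_unit}
\Pr(\bar U_l=u)\le q_l\qquad(u\in\mathbb F^\times).
\end{equation}
To see this, let $P$ be the law of $Z_l$ in the group $K^\times/\{z:\bar z=1\}$. The event in (\ref{eq_unit}) prescribes the class of $U_l$. With all but two factors fixed, its probability is $\sum_gP(g)P(g^{-1}g_0)\le\sum_gP(g)^2$ for some $g_0$. The last sum is at most $q_l$, since elements of one class have the same reduction.

As $v_\p(c_l)=0$, we also have $\Pr(\bar U_l\in\{0,\infty\})\le L_l\sigma_l$. As $v_\p(2)=0$, the map $\kappa$ commutes with reduction, permutes $\mathbb F\cup\{\infty\}$, and exchanges $\{1,-1\}$ with $\{0,\infty\}$. By (\ref{eq_unit}), the conditioning removes probability at most $q_l$. For $q_l\le1/2$ we have $(1-q_l)^{-2}\le1+6q_l$, and therefore
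\begin{equation}\label{eq_qrec}
\sigma_{l+1}\le4q_l,\qquad q_{l+1}\le(q_l+L_l^2\sigma_l^2)(1+6q_l).
\end{equation}
Both inequalities are trivial for $q_l>1/2$.

Put $Q=16L_j^2q_j$. Since $\sigma_j^2\le2q_j$, we get $q_{j+1}\le7(1+2L_j^2)q_j\le Q$. For $l>j$, if $q_{l-1},q_l\le b\le1$, then (\ref{eq_qrec}) gives
\begin{equation}\label{eq_brec}
q_{l+1}\le b(1+120L_l^2b).
\end{equation}
We may assume that $360mL'L''Q<1$, since otherwise the lemma is trivial. Choose $l^*\in\{j+1,\dots,m-1\}$ with $L_{l^*}=L'$. For $j\le l\le m$ define
\[
b_l=\Bigl(1+\frac1m\Bigr)^{l-j}Qw_l,\qquad
w_l=\begin{cases}1&l\le l^*,\\ L'/L''&l>l^*.\end{cases}
\]
This sequence increases, and $b_l\le3Qw_l\le1$. For $j<l<m$, our assumption gives $120L_l^2b_l\le1/m$ if $l\ne l^*$, and $120L_l^2b_l\le L'/(mL'')$ if $l=l^*$. In either case $b_l(1+120L_l^2b_l)\le b_{l+1}$. By (\ref{eq_brec}) and induction, $q_l\le b_l$. Finally, $\sigma_m\le4q_{m-1}\le12L'Q$, which implies the lemma.
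\end{IEEEproof}

\subsection{Evaluation for Almost All Bit Channels}
We need one more tool, which is proved in the Appendix.

\begin{lemma}\label{lem_sparse}
Let $\lambda\ge49$ and let $r\ge1$ be an integer. Let $V$ be a finitely supported random integer vector, each coordinate of which is nonzero with probability at most $2^{-\lambda-r}$. Then the sum of $2^r$ independent copies of $V$ has entropy at least $2^r(1-7r/\sqrt\lambda)H(V)$.
\end{lemma}

\begin{theorem}\label{thm_main}
Let $W$ be a symmetric B-DMC that is not of erasure type. There is an integer $s_0$, depending only on $W$ and absolute for generic $W$, with the following property. Suppose that $s_0\le s\le R$ and that the runs of $\omega(i-1)$ satisfy
\begin{equation}\label{eq_cond}
t_{\lceil40\log t_m\rceil}\le m/40\qquad\text{for } s\le m\le R.
\end{equation}
Then $\log\nc(N,i)$ and $\log\nl(N,i)$ are at least $\xi N/2^{t_s}$.
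\end{theorem}
\begin{IEEEproof}
We use the variables $Z_m$ defined with this $s$, and take $s_0$ large. Fix $m$ with $s\le m\le R$ and put $j=\lceil40\log t_m\rceil$. Condition (\ref{eq_cond}) excludes $j>R$, since then $t_j=n\ge m$. So $m_1\le j\le t_j\le m/40$. Using Lemma \ref{lem_atom}, we get
\begin{equation}\label{eq_j}
t_m^5\le2^{j/8}\le2^{m/40},\qquad\rho_j\le2^{-t_m^5}.
\end{equation}
Let $A=5760\,mL'L''L_j^2$ be the factor in Lemma \ref{lem_prime}, and put $\delta=2^{-t_m^4-r_m}$. Since $A\le5760\,t_m4^{t_m}$ and $t_m\ge s_0$, we have $A\rho_j\le\delta/2$. Call a prime \emph{heavy} if $\sigma_m(\p)>\delta$ and \emph{light} otherwise.

\emph{Step 1: the heavy primes carry little entropy.} Let $Z_j'$ be an independent copy of $Z_j$. Let $\chi(\p)$ be the probability that $Z_j\ne Z_j'$ but $\bar Z_j=\bar Z_j'$. This event requires $v_\p(Z_j)<0$ or $v_\p(Z_j-Z_j')>0$. Lemma \ref{lem_height}(a), applied to $Z_j,Z_j'$ and to $\tau$, gives
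\[
|\mathcal B|+\sum_\p\chi(\p)\le C2^{t_{j-1}}\xi/\log(2\xi).
\]
Also $q_j(\p)\le\rho_j+\chi(\p)$. For a heavy prime outside $\mathcal B$, Lemma \ref{lem_prime} gives $\sigma_m(\p)\le\delta/2+A\chi(\p)$, and so $\sigma_m(\p)\le2A\chi(\p)$. Since $L_j^22^{t_{j-1}}\le4^{t_j}$,
\begin{equation}\label{eq_mass}
\sum_{\p\text{ heavy}}\sigma_m(\p)\le CmL'L''4^{t_j}\xi/\log(2\xi).
\end{equation}
For a heavy prime, write $\sigma=\sigma_m(\p)$. Then $h(\sigma)\le\sigma\log(e/\delta)$, and Lemma \ref{lem_height}(b) gives
\begin{align*}
H(v_\p(Z_m))&\le h(\sigma)+\sigma\log(C2^{t_{m-1}}\xi)\\
&\le C\sigma t_m^4\log(2\xi).
\end{align*}
Let $V$ be the vector of valuations of $Z_m$ at the light primes. Only finitely many of its coordinates are ever nonzero. By Lemma \ref{lem_height}(c), the entropy of $Z_m$ given all its valuations is at most $Ct_m$. Using (\ref{eq_mass}), $m\le t_m$ and (\ref{eq_j}), we obtain
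\begin{align}
H(Z_m)&\le H(V)+C\xi t_m^5L'L''4^{t_j}\nonumber\\
&\le H(V)+C\xi L'L''2^{3m/40}.\label{eq_heavy}
\end{align}

\emph{Step 2: the entropy at the light primes nearly adds.} The valuation vector of $U_m$ at the light primes is a sum of $L_m=2^{r_m}$ independent copies of $V$. Also $H(U_m)\le1+H(U_m\mid U_m\ne1)=1+H(Z_{m+1})$. Lemma \ref{lem_sparse} with $\lambda=t_m^4$ therefore gives
\begin{equation}\label{eq_light}
H(Z_{m+1})\ge L_m(1-\eta_m)H(V)-1,
\end{equation}
where $\eta_m=7r_m/t_m^2<1$.

\emph{Step 3: the losses are summable.} Put
\[
\Pi_m=\prod_{l=s}^{m-1}L_l,\qquad F_m=\frac{H(Z_m)}{\xi2^{s/8}\Pi_m}.
\]
By Lemma \ref{lem_atom}, $F_s\ge1$. Every $L_l$ is at least $2$, with equality for $l<s$. Hence
\[
1\le\frac{L'L''}{4}\le\prod_{l=s}^{m-1}\frac{L_l}{2}=2^{s-m}\Pi_m\le2^{-m/8}\,2^{s/8}\Pi_m.
\]
Combining this with (\ref{eq_heavy}) and (\ref{eq_light}) gives
\[
F_{m+1}\ge(1-\eta_m)F_m-C2^{-m/20}.
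\]
Thus $\min(1,F_m)$ drops by at most $\eta_m+C2^{-m/20}$ at run $m$. Moreover,
\[
\sum_{m=s}^R\eta_m\le7\sum_{k>t_{s-1}}k^{-2}\le\frac7{s-1}.
\]
For large $s_0$ we conclude that $F_{R+1}\ge1/2$. Since $\Pi_{R+1}=N/2^{t_{s-1}}$, Lemma \ref{lem_seed} gives
\[
\log\nl(N,i)\ge H(Z_{R+1})\ge\frac{\xi2^{s/8}N}{2^{1+t_{s-1}}}\ge\frac{2\xi N}{2^{t_s}}.
\]
The bound on $\nc(N,i)$ follows from (\ref{eq_nlnc}).
\end{IEEEproof}

Most indices satisfy (\ref{eq_cond}) with a small $s$. This yields (\ref{eq_intro}).

\begin{theorem}\label{thm_most}
Let $W$ be a symmetric B-DMC that is not of erasure type. For every $N=2^n$ and $0<\epsilon<1$,
\begin{equation}
\epsilon\,\xi N\le\log\nc(N,i)\le N\log|\Y|
\end{equation}
for all but at most $C_W\,\epsilon^{1/3000}N$ indices $i$. At the same indices, $\log\nl(N,i)\ge\epsilon\,\xi N$. The constant $C_W$ depends only on $W$ and is absolute for generic $W$.
\end{theorem}
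\begin{IEEEproof}
The upper bound holds for every $i$. For uniform $i$, view $\omega(i-1)$ as the start of an infinite sequence of fair bits whose $m$th run ends at position $T_m$. Then $t_m=\min(T_m,n)$. The event $T_m>3m$ means that fewer than $m$ of the first $3m$ adjacent pairs of bits differ. By Hoeffding's inequality its probability is at most $e^{-m/6}$.

Let $s$ be the largest integer with $2^{-3s-1}\ge\epsilon$. By enlarging $C_W$, we may assume that $s$ exceeds $s_0$ and any given absolute constant. Except with probability at most $7e^{-s/1440}=O(\epsilon^{1/3000})$, we have $T_m\le3m$ for all $m\ge s/240$. On this event, every $m\ge s$ satisfies
\[
\lceil40\log t_m\rceil\le\lceil40\log(3m)\rceil\le\lfloor m/120\rfloor
\]
and $T_{\lfloor m/120\rfloor}\le m/40$. So (\ref{eq_cond}) holds, and $t_s\le3s$.

If $s\le R$, Theorem \ref{thm_main} gives both lower bounds. If $s>R$, then $n\le T_s\le3s$, so $\epsilon N\le1/2$. The bounds then follow from $\log\nl(N,i)\ge\log|\Lambda_0|=\xi$ and (\ref{eq_nlnc}).
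\end{IEEEproof}

For generic channels with $S_1=0$ we have $\xi=\log|\Y|$. The two bounds then differ by the factor $\epsilon$ alone, whatever the alphabet size.

We finally fix the relative position of the bit channel. For $\theta\in(0,1)$ that is not a dyadic rational, let $T_m$ be the position at which the $m$th run of its binary expansion ends, with $T_0=0$.

\begin{corollary}\label{cor_theta}
Let $W$ be a symmetric B-DMC that is not of erasure type. Let $\theta\in(0,1)$, $i=\lceil\theta N\rceil$ and $N\to\infty$.
\begin{itemize}
\item[(a)] If $\theta$ is a dyadic rational, then $\nc(N,i)\le N^{O(1)}$.
\item[(b)] If $\theta$ is not dyadic and $T_m$ is bounded by a polynomial in $m$, then $\nc(N,i)=2^{\Theta(N)}$. This covers all other rationals, and all $\theta$ outside a set of Hausdorff dimension zero.
\item[(c)] If $\theta$ is not dyadic and $\sum_m(T_m-T_{m-1})2^{-T_{m-1}}=\infty$, then $\nc(N,i)=2^{o(N)}$.
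\end{itemize}
The implied constants depend on $W$ and $\theta$.
\end{corollary}
\begin{IEEEproof}
(a) The word $\omega(i)$ is a fixed prefix followed by zeros. Apply Theorem \ref{thm_upper}.

(b) The word $\omega(i-1)$ consists of the first $n$ digits of $\theta$. The left side of (\ref{eq_cond}) is bounded by a polynomial in $\log m$, uniformly in $n$. So (\ref{eq_cond}) holds for some $s\ge s_0$ independent of $n$, and $\log\nc(N,i)\ge N/2^{T_s}$ for $n\ge T_s$.

A non-dyadic rational has bounded runs. Now suppose that $T_m/m$ is unbounded, and let $0<\eta<1/2$. For infinitely many $k$, the first $k$ digits of $\theta$ have at most $\eta k$ runs. There are at most $2^{1+h(\eta)k}$ such words. Covering by dyadic intervals shows that these $\theta$ form a set of dimension at most $h(\eta)$. Let $\eta\to0$.

(c) Let $\phi_n=2^{-n}\log|\Pp(\omega(i-1))|$. By (\ref{eq_minus}) and (\ref{eq_plus}), $\phi_n$ is nonincreasing. It suffices to show that $\phi_n\to0$. Let $M$ be the size of $\Pp$ before run $m$, and put $r=T_m-T_{m-1}$ and $L=2^r$. The size after the run is at most $\mu(M,L)$. If $L<M$, then $\mu(M,L)\le(2eM/L)^L$, so
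\[
\phi_{T_m}\le\phi_{T_{m-1}}-\bigl(r-\log(2e)\bigr)2^{-T_{m-1}}.
\]
This cannot hold for all large $m$, because the series in (c) diverges and $\phi_n\ge0$. So $L\ge M$ infinitely often. For those $m$ we have $\mu(M,L)\le4^L$, and hence $\phi_{T_m}\le2^{1-T_{m-1}}$.
\end{IEEEproof}

\section{Numerical Results}\label{sec_num}
The constants in Section \ref{sec_eval} are not optimized and are not useful at short lengths. The formulas of Section \ref{sec_char} can be evaluated directly. For any BSC and $N=16$, Theorem \ref{thm_upper} gives the following upper bounds on $\nc(16,i)$.

\begin{center}
\begin{tabular}{lrrrrrrrr}
\toprule
$i$&1&2&3&4&5&6&7&8\\
Bound&2&3&3&5&6&6&5&9\\
\midrule
$i$&9&10&11&12&13&14&15&16\\
Bound&10&21&22&15&20&15&9&17\\
\bottomrule
\end{tabular}
\end{center}

Next take a generic channel with $S_1=0$ and $S_2=4$, and let $N=8$, $i=6$. Only even norms contribute to (\ref{eq_exact}). There are $1,4,18,32,36$ such multisets $E$ with $D_E=0,2,4,6,8$, and their weights are $5,4,3,2,1$. So $\nc(8,6)=175$, while the bound of \cite{wangli} is $190$.

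Exact formulas do need an assumption such as genericity. For a BSC with likelihood ratio $x$, put $y=(x+1/x)/2$. At $N=16$ and $i=12$, the transition probabilities are proportional to the products of four factors from $\{1,y,2y^2-1\}$. A generic BSC gives $15$ values. If $y=(1+\sqrt5)/2$, then $2y^2-1=y^3$ and only $12$ remain. Theorems \ref{thm_main} and \ref{thm_most} hold despite such coincidences.

\section{Conclusion}\label{sec_con}
For every symmetric B-DMC that is not of erasure type, all but an arbitrarily small fraction of the bit channels have $2^{\Theta(N)}$ equivalence classes. The subexponential counts of \cite{wangli} therefore cannot be extended to typical bit channels by any further symmetry. The constant in the exponent, and an exact formula for general $i$, remain open.

\appendix[Proof of Lemma \ref{lem_sparse}]
Let $V,V'$ be independent and identically distributed, with $\Pr(V_l\ne0)\le2^{-\lambda}$ for every $l$. We show that
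\begin{equation}\label{eq_two}
H(V+V')\ge2(1-7/\sqrt\lambda)H(V).
\end{equation}
The lemma follows by applying (\ref{eq_two}) $r$ times and using Bernoulli's inequality. The union bound verifies the hypothesis at each stage. As in \cite{gilmer}, we reveal one coordinate at a time and separate small from large conditional probabilities.

We have $H(V+V')=2H(V)-H(V\mid V+V')$. By the chain rule, it suffices to prove for each $l$ that
\begin{equation}\label{eq_coord}
H(V_l\mid V_{<l},V+V')\le14\bar H/\sqrt\lambda,
\end{equation}
where $\bar H=H(V_l\mid V_{<l})$. Let $g(v)$ be a most likely value of $V_l$ given $V_{<l}=v$. Put
\[
B=V_l-g(V_{<l}),\qquad B'=V_l'-g(V_{<l}').
\]
Guessing $g(V_{<l})$ is at least as good as guessing $0$, so $\varepsilon=\Pr(B\ne0)\le2^{-\lambda}$. The pair $(V_{<l},V+V')$ determines $B+B'$. Hence the left side of (\ref{eq_coord}) is at most $H(B\mid V_{<l},B+B')$.

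Condition on $V_{<l}=v$. The variable $B'$ keeps its law and is independent of $B$. Let $\pi_v$ be the conditional probability that $B\ne0$, and $H_v$ the conditional entropy of $B$. Each nonzero value of $B$ has probability at most $\min(\pi_v,1/2)$, so
\begin{equation}\label{eq_pi}
H_v\ge\pi_v\max\{1,\log(1/\pi_v)\}.
\end{equation}
Let $I$ and $J$ be the indicators of $B\ne0$ and $B+B'\ne0$. Then
\[
H(B\mid B+B')\le H(I\mid J)+H(B\mid I,B+B').
\]
The events $(I,J)=(0,1),(1,1),(1,0)$ have probabilities at most $\varepsilon$, $\pi_v$ and $\pi_v\varepsilon$, respectively. The standard bound $h(u)\le2\sqrt{u(1-u)}$ gives
\begin{align*}
H(I\mid J)&\le\sum_{b=0}^12\sqrt{\Pr(I=0,J=b)\Pr(I=1,J=b)}\\
&\le4\sqrt{\pi_v\varepsilon}.
\end{align*}
For the second term, reveal whether $B'=0$, in which case the sum determines $B$. With (\ref{eq_pi}), this gives
\begin{align*}
H(B\mid I,B+B')&\le\pi_v\bigl(h(\varepsilon)+\varepsilon H(B\mid I=1)\bigr)\\
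&\le(h(\varepsilon)+\varepsilon)H_v\le3\sqrt\varepsilon\,H_v.
\end{align*}

Now average over $v$. By (\ref{eq_pi}), $\varepsilon=\mathbb E\pi_v\le\bar H$. Where $\pi_v\le2^{-\lambda/2}$, we have $\pi_v\le2H_v/\lambda$. The complementary event has probability at most $2^{-\lambda/2}$, by Markov's inequality. Applying Cauchy--Schwarz on each of the two events gives
\[
\mathbb E\sqrt{\pi_v}\le\bigl(\sqrt{2/\lambda}+2^{-\lambda/4}\bigr)\sqrt{\bar H}.
\]
The left side of (\ref{eq_coord}) is therefore at most
\[
\bigl(4\sqrt{2/\lambda}+4\cdot2^{-\lambda/4}+3\cdot2^{-\lambda/2}\bigr)\bar H.
\]
Since $2^{-\lambda/4}\le\lambda^{-1/2}$ for $\lambda\ge49$, this is at most $14\bar H/\sqrt\lambda$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~3051--3073, 2009.
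\bibitem{talvardy} I.~Tal and A.~Vardy, ``How to construct polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~6562--6582, 2013.
\bibitem{wangli} Q.~Wang and L.~Li, ``On the symmetry of polar codes for symmetric binary-input discrete memoryless channels,'' arXiv:1504.04934, 2015.
\bibitem{jiao1} Y.~Jiao, X.~Cheng, Y.~Tang, and M.~Xu, ``On the synthetic channels in polar codes over binary-input discrete memoryless channels,'' arXiv:2506.04163, 2025.
\bibitem{jiao2} Y.~Jiao, X.~Cheng, Y.~Tang, and M.~Xu, ``On the Arikan transformations of binary-input discrete memoryless channels,'' arXiv:2510.22896, 2025.
\bibitem{xu} D.~Xu, M.~Wiese, and H.~Boche, ``Complex analysis of channel polarization on discrete BMS channels,'' arXiv:2605.03805, 2026.
\bibitem{bloom} T.~F. Bloom, W.~Sawin, C.~Schildkraut, and D.~Zhelezov, ``The sum-product conjecture is false for real numbers,'' arXiv:2605.28781, 2026.
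\bibitem{elekes} G.~Elekes, ``On the number of sums and products,'' \emph{Acta Arith.}, vol.~81, pp.~365--367, 1997.
\bibitem{biw} B.~Barak, R.~Impagliazzo, and A.~Wigderson, ``Extracting randomness using few independent sources,'' \emph{SIAM J. Comput.}, vol.~36, pp.~1095--1118, 2006.
\bibitem{bourgainchang} J.~Bourgain and M.-C. Chang, ``On the size of $k$-fold sum and product sets of integers,'' \emph{J. Amer. Math. Soc.}, vol.~17, pp.~473--497, 2004.
\bibitem{gallagher} P.~X. Gallagher, ``A larger sieve,'' \emph{Acta Arith.}, vol.~18, pp.~77--81, 1971.
\bibitem{gilmer} J.~Gilmer, ``A constant lower bound for the union-closed sets conjecture,'' arXiv:2211.09055, 2022.
\bibitem{bg} E.~Bombieri and W.~Gubler, \emph{Heights in Diophantine Geometry}. Cambridge Univ. Press, 2006.
\bibitem{ps} J.~Pach and M.~Sharir, ``On the number of incidences between points and curves,'' \emph{Combin. Probab. Comput.}, vol.~7, pp.~121--127, 1998.
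\end{thebibliography}
\end{document}
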